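# An ancestral refinement algorithm for multistage stochastic mixed-integer programs with penalized constraints and perturbed costs

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the exact solution of multistage stochastic mixed-integer programs (SMIPs) in which both continuous and general integer variables link the stages. We assume bounded variables, integer matrices with bounded entries, and constraints that may be violated at a bounded unit penalty. Probabilities and right-hand sides are arbitrary real numbers. Already with two stages, such problems are W[1]-hard when parameterized by the state dimension. We show that this obstacle disappears when the cost coefficients of the decisions are independently perturbed. For a fixed number of stages, block size, data bounds and noise level, and any $\varepsilon>0$, our algorithm solves the perturbed problem on a scenario tree with $N$ nodes, with probability at least $1-\delta$, using $O((N/\delta)^{2+\varepsilon})$ arithmetic operations and one linear program. The exponent depends neither on the state dimension nor on the number of stages, although the constant does. Every solution returned is provably optimal. The algorithm combines dynamic programming with multi-term disjunctions inherited from coarser grids.

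**Keywords** Multistage stochastic mixed-integer programs · Time-staged decomposition · Multi-term disjunctions · Smoothed analysis · Parameterized complexity

**Mathematics Subject Classification** 90C15 · 90C11 · 90C60

## 1 Introduction

Time-staged decomposition of stochastic mixed-integer programs (SMIPs) aims at provably optimal solutions with an effort that grows slowly with the number of scenarios. Carøe and Tind [6] gave a conceptual scheme for two stages. Qi and Sen [13] proposed the Ancestral Benders' cutting plane (ABC) algorithm, in which first-stage boxes inherit approximations built from multi-term disjunctions. They observed running times close to linear in the number of scenarios, and recommended an extension to multistage models. Continuous linking variables are a central difficulty for this program. The ABC algorithm does not branch on them, and a convexification over a box may underestimate the recourse function inside the box.

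Subsequent multistage methods are exact for binary states [17]. For continuous states they converge by means of Lipschitz cuts [1], generalized conjugacy cuts [16], scaled cuts [14] or ReLU cuts [2]. In the iteration bounds of Zhang and Sun [16], the reciprocal of the accuracy is raised to a power proportional to the state dimension.

Parameterized complexity locates the difficulty precisely. Suppose that the depth of the tree, the block size and the matrix entries are bounded. Then pure integer programs can be solved in nearly linear time [8], and mixed-integer programs with integer right-hand sides are fixed-parameter tractable [5]. Sampled right-hand sides, however, are rarely integer. For that case, Brand et al. [4] gave a two-stage algorithm whose exponent is the first-stage dimension, and proved the problem W[1]-hard.

In this paper, we remove the dimension from the exponent, for any fixed number of stages, when constraints are penalized and costs are randomly perturbed. This is the smoothed analysis of Spielman and Teng [15]. The usual argument for discrete problems, due to Beier and Vöcking [3], isolates the optimum and then works at inverse polynomial precision. Here it would lead to a grid with $N^{\Omega(n)}$ states per node, where $N$ is the size of the tree and $n$ is the state dimension. Dey et al. [9] analyze dual decomposition in a different regime, that of fully random two-stage binary packing programs of growing dimension.

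To state the problem, let $\mathcal T$ be a scenario tree with $N$ nodes and $\tau$ stages. Node $u$ has depth $d(u)\in\{0,\dots,\tau-1\}$, parent $u^-$ and probability $p_u>0$. The root has probability one, and the probability of a non-leaf node is the sum of those of its children. We consider

$$
\begin{aligned}
\min\quad&\sum_{u\in\mathcal T}p_u\,(c_u^\top x_u+q_u^\top s_u)\\
\text{s.t.}\quad&T_ux_{u^-}+W_ux_u+s_u\ge b_u,\quad s_u\ge0,\quad x_u\in Y_u\times[0,U]^{n-n_u},\qquad u\in\mathcal T,
\end{aligned}\tag{1}
$$

where $b_u\in\mathbb R^m$ and the term $T_ux_{u^-}$ is absent at the root. We make the following assumptions.

- **A1** $U$ and $\Delta$ are positive integers, each $Y_u\subseteq\{0,\dots,U\}^{n_u}$ is non-empty, and the entries of $T_u$ and $W_u$ are integers of absolute value at most $\Delta$.
- **A2** The penalties satisfy $q_u\in[0,L]^m$.
- **A3** All data other than $c$ are fixed. The $nN$ coefficients $c_{ui}$ are independent, and each has a unimodal density bounded by $1/\sigma$, where $0<\sigma\le1$.

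The variables $s_u$ play the role of the overflow variables in the server location model of [13]. Hard constraints on the integer variables of a node can be placed in $Y_u$. Assumption **A3** covers uniform or Gaussian noise added to arbitrary costs. The realized costs are the input to the algorithm.

**Theorem 1** *Let A1–A3 hold and fix $\varepsilon\in(0,1)$. There are constants $C=C(\tau,n,m,\Delta,U,L,\varepsilon)$ and $C'=C'(\tau,n,\varepsilon)$, and a deterministic algorithm that takes $\sigma$ and $\delta\in(0,1)$ as additional input, with the following properties.*

*(i) For every cost vector, the algorithm returns an optimal solution of (1) or reports failure.*

*(ii) With probability at least $1-\delta$, it returns an optimal solution after at most*

$$C\,\big(N/\delta+\sigma^{-C'}\big)^{2+\varepsilon}$$

*arithmetic operations and the solution of one linear program, namely (1) with the integer variables fixed.*

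Operations are counted on a real RAM with rounding, as in [8]. Observe that the noise may be as small as $N^{-1/C'}$ without changing the order of the bound. To our knowledge, this is the first exact algorithm for multistage SMIPs with continuous states and real right-hand sides whose smoothed running time has an exponent independent of the dimension.

Section 2 presents the algorithm and proves its correctness, and Section 3 bounds its running time. Section 4 gives an example showing that, under standard complexity assumptions, neither **A2** nor **A3** can be dropped. Throughout, constants and the notation $O(\cdot)$ depend only on the arguments of $C$.

## 2 The ancestral refinement algorithm

The algorithm has three building blocks.

- (a) It works on successively finer grids and follows the *stable* policies, those that no change can improve by more than a small multiple of the size of the change.
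- (b) For each node $v$, it keeps a list of policies that covers all stable policies. The cover is exact at $v$ and its ancestors, and coarse elsewhere.
- (c) Lists are refined by multi-term disjunctions over boxes. The resulting subproblems are solved by dynamic programming over states inherited from coarser lists.

### 2.1 Inheritance between grids

Let $\mathcal T_w$ be the subtree rooted at $w$, and put $p_{u|w}=p_u/p_w$, so that $\sum_{u\in\mathcal T_w}p_{u|w}\le\tau$. A *state* of $u$ is a point of $Y_u\times[0,U]^{n-n_u}$. A *policy* on $\mathcal T_w$ assigns a state to each of its nodes. Given a state $z$ of $w^-$, define

$$
F_w(x;z)=\sum_{u\in\mathcal T_w}p_{u|w}\big[c_u^\top x_u+q_u^\top(b_u-T_ux_{u^-}-W_ux_u)^+\big],\qquad
\rho_w(x)=\sum_{u\in\mathcal T_w}p_{u|w}\|x_u\|_1,
$$

with $x_{w^-}=z$. At the root we write $F$ and $\rho$. Problem (1) is to minimize $F$. We write $x^I$ for $x$ with its continuous coordinates set to zero.

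For $\eta\in\{1,\frac12,\frac14,\dots\}$, a state or policy is *on grid* $\eta$ if its coordinates are multiples of $\eta$. Grid $0$ means no restriction. Given slopes $\nu=(\nu_u)$, a policy $x$ on a grid is *$\nu$-stable at $z$* if

$$
F_w(x;z)\le F_w(x';z)+\sum_{u\in\mathcal T_w}p_{u|w}\nu_u\|x_u-x_u'\|_1
$$

for all $x'$ on that grid. A scalar slope applies to all nodes. This is the approximate optimality of Ekeland [10]. We use two immediate facts without further comment.

- The restriction of a stable policy to a subtree is stable at its own parent state.
- A minimizer of $F+\sum_up_u\phi_u(x_u)$ is $\nu$-stable on every subtree in which each $\phi_u$ is $\nu_u$-Lipschitz for $\|\cdot\|_1$.

The primal treedepth of a matrix is the least number of levels of a rooted forest on its columns in which any two columns with non-zero entries in a common row are ancestor and descendant. We need the following result of Cslovjecsek et al. [8, Lemma 3.1], specialized to a zero objective.

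**Proximity theorem** *There is a computable function $\kappa$ with the following property. Let $\bar A$ and $\bar b$ be integer, where $\bar A$ has primal treedepth at most $d$ and entries at most $a$ in absolute value. If $\{x\ge0:\bar Ax=\bar b\}$ contains an integer point, then each of its points is within $\ell_\infty$-distance $\kappa(d,a)$ of one of its integer points.*

Write $\xi'\sqsubseteq\xi$ if each $\xi'_i$ lies between $0$ and $\xi_i$. The theorem implies that every real $\xi\in\ker\bar A$ admits an integer vector $\xi'$ with

$$\xi'\in\ker\bar A,\qquad\xi'\sqsubseteq\xi,\qquad\|\xi-\xi'\|_\infty\le\kappa(d+3,a+1).\tag{2}$$

To see this, change the signs of columns so that $\xi\ge0$. Apply the theorem to the system $\bar Ax=0$, $x_i+s_i-2t_i=\lfloor\xi_i\rfloor$, $2t_i+s_i'=1$ in non-negative variables. It has a real solution with $x=\xi$ and $t_i=\frac12$, and an integer solution with $x=0$. Every integer solution has $t=0$, and hence $x\le\xi$.

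The first part of the next proposition adapts the exchange argument of Hochbaum and Shanthikumar [11]. Its point is that a loss occurs only where the integer decisions differ.

**Proposition 1** *There is an integer constant $\lambda\ge U$ such that the following holds. Let $\eta,\tilde\eta$ be grids, let $z,\tilde z$ be states of $w^-$, and let $h\ge\max\{\eta,\tilde\eta,\|z-\tilde z\|_\infty\}$ be a power of two.*

*(i) Let $x$ and $\tilde x$ be policies on $\mathcal T_w$, on grids $\eta$ and $\tilde\eta$. There is $g\sqsubseteq\tilde x-x$ with $g^I=(\tilde x-x)^I$ and $\|\tilde x-x-g\|_\infty\le\lambda h$, such that $x+g$ is a policy on grid $\eta$, $\tilde x-g$ is a policy on grid $\tilde\eta$, and*

$$F_w(x+g;z)+F_w(\tilde x-g;\tilde z)\le F_w(x;z)+F_w(\tilde x;\tilde z)+\tfrac12\lambda h\,\rho_w(g^I).\tag{3}$$

*(ii) Every policy that is $\mu$-stable at $z$ on grid $\eta$ is within $\ell_\infty$-distance $\lambda h$ of a policy that is $(\mu+\lambda h)$-stable at $\tilde z$ on grid $\tilde\eta$.*

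*Proof* (i) Let $A$ be the matrix of the rows of $\mathcal T_w$ in the variables $x_u$, $u\in\mathcal T_w$. Let $\xi=(\tilde x-x)-(\tilde x-x)^I$. Let $e$ equal $T_w(\tilde z-z)$ in the rows of $w$ and zero elsewhere. Put $h'=2n\Delta h$, so that $\|e\|_\infty<h'$.

The vector $(\xi,e,A\xi+e)$ lies in the kernel of $[A\;\;I\;\;{-I}]$, whose primal treedepth is at most $\tau(n+2m)$. Apply (2) after dividing this vector by $h'$, and scale back. The middle block of the result is zero, because its entries are multiples of $h'$ smaller than $h'$ in absolute value. We thus obtain $\xi'\sqsubseteq\xi$, with entries in $h'\mathbb Z$, such that $t=A(\xi-\xi')+e$ satisfies

$$t\sqsubseteq A\xi+e,\qquad\|t\|_\infty\le\kappa h',\qquad\|\xi-\xi'\|_\infty\le\kappa h'$$

for a constant $\kappa$. Put $g=\xi'+(\tilde x-x)^I$. Then $x+g$ and $\tilde x-g$ lie coordinatewise between $x$ and $\tilde x$, exchange their integer parts, and are on the required grids.

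The linear costs cancel in (3). If $\alpha$ and $\tilde\alpha$ are the row activities of $(x,z)$ and $(\tilde x,\tilde z)$, the new activities are $\tilde\alpha-t$ and $\alpha+t$. In a row where $Ag^I$ vanishes, $\tilde\alpha-\alpha$ equals $A\xi+e$. By convexity, the sum of the two penalties does not increase there. In any other row it increases by at most $2L\kappa h'$. Such rows belong to nodes with $g^I_u\ne0$ or to their children, whose conditional probabilities total at most $2\rho_w(g^I)$. Any integer $\lambda\ge\max\{U,\,2n\Delta\kappa,\,16mLn\Delta\kappa\}$ therefore works.

(ii) Let $x$ be the given policy, and let $\tilde x$ minimize $F_w(\cdot;\tilde z)+(\mu+\lambda h)\rho_w(\cdot-x)$ on grid $\tilde\eta$. Then $\tilde x$ is $(\mu+\lambda h)$-stable. Take $g$ from (i). Stability of $x$ and (3) give

$$F_w(\tilde x-g;\tilde z)\le F_w(\tilde x;\tilde z)+(\mu+\tfrac12\lambda h)\rho_w(g).$$

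Since $\rho_w(\tilde x-g-x)=\rho_w(\tilde x-x)-\rho_w(g)$, the choice of $\tilde x$ forces $g=0$. Hence $\|\tilde x-x\|_\infty\le\lambda h$. ∎

### 2.2 Refinement using multi-term disjunctions

We fix the constants

$$\gamma=\frac{\varepsilon}{21n\tau^2},\qquad C'=\frac{4\cdot3^\tau}{\gamma},\qquad k=\Big\lceil\frac{6n+6}{\gamma}\Big\rceil,\qquad D=\tau(k+1)^\tau.$$

For a sufficiently large constant $H_0$, put

$$H=\max\{H_0,\ N/\delta+\sigma^{-C'}\},\qquad B=\lceil H^\gamma\rceil,\qquad M=B^2.$$

Thus $B$ may be assumed to exceed any given constant, and $1/\sigma\le H^{\gamma/4}$. We use the grids $\eta=1,\frac12,\dots,\eta_*$, where $H^{-2}\le\eta_*<2H^{-2}$.

Fix a grid $\eta$ and a target node $v$. Let $\Pi$ be the path from the root to $v$. For any node $u$, let $a(u)$ be its deepest ancestor in $\Pi$, possibly $u$ itself, and put $\pi_u=p_u/p_{a(u)}$. Set $\mu=2\lambda\eta$ and $\Psi=\mu^2M^{2\tau}$. We assign to each node a length and a slope:

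$$
(\ell_u,\nu_u)=\begin{cases}(\eta/4,\ 4\Psi/\eta),&u\in\Pi,\\[2pt](\mu M^{\tau+d(u)}/\pi_u,\ \mu M^{\tau-d(u)}),&u\notin\Pi.\end{cases}
$$

Put $\nu_u^+=\mu M^{\tau-d(u)-1}\ge\eta$. If $w\notin\Pi$ is a child of $u$, all slopes in $\mathcal T_w$ are at most $\nu_u^+$. Direct substitution gives

$$p_u\nu_u\ell_u=p_{a(u)}\Psi,\tag{4}$$

$$\nu_u\ge4\mu,\qquad\nu_u^+\le\nu_u/M,\qquad(\nu_u^+)^2\le\nu_u\ell_u/M,\tag{5}$$

$$p_{u'|u}\,\ell_{u'}\ge\tfrac12M(\ell_u+\nu_u^+)\quad\text{for such }w\text{ and all }u'\in\mathcal T_w.\tag{6}$$

For $a\in\Pi$ and $u\in\mathcal T_a$, the quantity in (4) is at most $p_a\Psi$. We measure policies by the norm $\|x\|_v=\max_u\|x_u\|_\infty/\ell_u$. The list $\mathcal L(v,\eta)$ is required to have the following covering property.

> **(P)** Every $\mu$-stable policy $x$ on grid $\eta$ agrees on $\Pi$ with some $\hat x\in\mathcal L(v,\eta)$ for which $\|x-\hat x\|_v\le41nD$.

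Each member $\bar x$ of the coarser list $\mathcal L(v,2\eta)$ passes on the box $\{x:\|x-\bar x\|_v\le\varrho\}$, where $\varrho=82nD+8\lambda$. Its factor at node $u$ is a cube, which we cut into $(32nD\varrho)^n$ equal cells of $\ell_1$-diameter $\ell_u/(16D)$. In each cell that contains a grid state we select one such state, called its *pin*. These cells form the disjunction at $u$.

A *subproblem* consists of a set $J\supseteq\Pi$ of at most $D$ nodes, closed under taking parents, and a cell with pin $z_u$ for each $u\in J$. For $a\in\Pi$, define

$$P_a(x)=\sum_{u\in J\cap\mathcal T_a}p_u\nu_u\|x_u-z_u\|_1,\qquad V_a(x)=\sum_{u\in\mathcal T_a}p_u\nu_u\|x_u\|_1,$$

and let $G=F+P_{\rm root}$. On grid $\eta$ we compute a representative $\hat x$ and, for each $a\in\Pi$, a challenger $x^a$ that is rewarded for differing from it:

$$\hat x\in\arg\min G,\qquad x^a\in\arg\min\big\{G+P_a-\tfrac12V_a(\cdot-\hat x)\big\}.\tag{7}$$

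The subproblem is *resolved* if, for all $a\in\Pi$,

$$\tfrac12V_a(x^a-\hat x)-P_a(x^a)-P_a(\hat x)\le p_a\Psi/8.\tag{8}$$

If (8) fails at $a$, we look for the subtree responsible. To each child $w\notin J$ of a node $u\in J\cap\mathcal T_a$ we give the score

$$\frac{p_{w|u}\,\rho_w(x^a-\hat x)}{o_u+\nu_u^+},\qquad\text{where }o_u=\|x^a_u-z_u\|_1+\|\hat x_u-z_u\|_1.\tag{9}$$

### 2.3 The algorithm and its correctness

All grid minimizations use inherited states. Let $\Lambda$ be the least power of two with $\Lambda\ge40\lambda M^{2\tau}$. On grid $\eta$, a pair of grid states $(x_{u^-},x_u)$ is *allowed* if it is within $\ell_\infty$-distance $\lambda\Lambda\eta$ of the corresponding pair of a member of $\mathcal L(u,\Lambda\eta)$. At the root, single states replace pairs. If $\Lambda\eta>1$, all pairs are allowed. We minimize over policies made of allowed pairs by backward recursion on $\mathcal T$.

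---

**Algorithm 1** Ancestral refinement

**Initialize:** For each $v$, let $\mathcal L(v,2)$ consist of one arbitrary policy on grid $1$. All other lists are empty.

**for** $\eta=1,\frac12,\dots,\eta_*$, each $v\in\mathcal T$ and each $\bar x\in\mathcal L(v,2\eta)$, open a subproblem for every choice of cells on $J=\Pi$. Process each open subproblem as follows.

1. Compute the policies in (7).
2. If (8) fails at some $a$, choose $w$ of largest score (9). If there is no such $w$, or $|J|=D$, report failure. Otherwise, replace the subproblem by one on $J\cup\{w\}$ for each cell of $w$ that has a pin.
3. If the subproblem is resolved, close it. Store $\hat x$, with $J$ and its pins, in $\mathcal L(v,\eta)$ unless
   - (a) $\|\hat x_u-z_u\|_\infty>2\ell_u$ for some $u\in J$, or
   - (b) this list already holds some $\hat x'$, with node set $J'$, such that $\|\hat x_u-\hat x'_u\|_\infty\le2\ell_u$ for all $u\in J'$.

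**Finish:** On grid $\eta_*$, compute

$$x^\circ\in\arg\min F,\qquad x^\dagger\in\arg\min\big\{F(x)-\lambda\eta_*\rho((x-x^\circ)^I)\big\}.$$

If their integer parts differ, report failure. Otherwise fix this integer part in (1) and return an optimal solution of the remaining linear program.

---

**Proposition 2** *For every cost vector, each minimization over allowed pairs returns a minimizer over the whole grid, and each completed list with $\eta\le1$ satisfies (P). Any solution returned by Algorithm 1 is optimal for (1).*

*Proof* We use induction from coarse to fine grids.

*Exact minimization.* Each objective used on grid $\eta$ has the form $F+\sum p_u\phi_u(x_u)$, with Lipschitz constants at most $\frac52\max_u\nu_u=40\lambda^2M^{2\tau}\eta\le\lambda\Lambda\eta$. A minimizer over the whole grid is therefore $\lambda\Lambda\eta$-stable. If $\Lambda\eta\le1$, Proposition 1(ii) places it within $\lambda\Lambda\eta$ of a $2\lambda\Lambda\eta$-stable policy on grid $\Lambda\eta$. By (P) on that grid, all its pairs are allowed.

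*A consequence of (8).* Consider a resolved subproblem, a node $a\in\Pi$, and a $\mu$-stable policy $x$ that agrees with $\hat x$ at $a^-$. For the root, this last condition is empty. Let $x'$ equal $x$ on $\mathcal T_a$ and $\hat x$ elsewhere. Stability and (5) give $F(x')-F(\hat x)\le\frac14V_a(x-\hat x)$, and hence

$$G(x')+P_a(x')-G(\hat x)\le\tfrac14V_a(x-\hat x)+2P_a(x)-P_a(\hat x).$$

Compare $x^a$ with $x'$ in (7) and use $G(x^a)\ge G(\hat x)$. This yields

$$P_a(x^a)-\tfrac12V_a(x^a-\hat x)\le-\tfrac14V_a(x-\hat x)+2P_a(x)-P_a(\hat x).$$

By (8), we conclude that

$$V_a(x-\hat x)\le\tfrac12p_a\Psi+8P_a(x).\tag{10}$$

*The covering property.* Let $x$ be $\mu$-stable on grid $\eta$. If $\eta<1$, Proposition 1(ii) places it within $\mu$ of a $2\mu$-stable policy on grid $2\eta$. The lengths on that grid are $2\ell_u$, and $\mu\le8\lambda\ell_u$. Hence $x$ lies in an inherited box. If $\eta=1$, this holds because $\varrho\ell_u\ge U$. It follows that $x$ lies in all the cells of some resolved subproblem.

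For this subproblem, (4) gives $P_a(x)\le p_a\Psi/16$. Apply (10) successively down $\Pi$. At node $a$ it gives $V_a(x-\hat x)\le p_a\Psi$, so $\|x_u-\hat x_u\|_1\le\ell_u$ whenever $a(u)=a$. In particular $x_a=\hat x_a$, since $\ell_a<\eta$, and (10) applies at the next node. Thus $x$ and $\hat x$ agree on $\Pi$, and $\|x-\hat x\|_v\le1$.

This excludes rule 3(a). If $\hat x$ is stored, (P) holds for $x$. Otherwise rule 3(b) supplies $\hat x'$, with pins $z'$, which agrees with $\hat x$ and $x$ on $\Pi$. Since $\hat x'$ passed rule 3(a), we have $\|x_u-z'_u\|_\infty\le5\ell_u$ on $J'$. Inequality (10) for the subproblem of $\hat x'$ now gives $V_a(x-\hat x')\le41nD\,p_a\Psi$ for all $a\in\Pi$. By (4), this is (P).

*Optimality.* If the final test succeeds, then $F(x)\ge F(x^\circ)+\lambda\eta_*\rho((x-x^\circ)^I)$ for all $x$ on grid $\eta_*$. Let $x^*$ be optimal for (1). Applying (3) to $x^\circ$ and $x^*$ with $h=\eta_*$ gives $F(x^*-g)\le F(x^*)$. The policy $x^*-g$ is therefore optimal, and it has the integer part of $x^\circ$. ∎

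The algorithm is finite, so this proves Theorem 1(i).

## 3 Analysis under perturbed costs

Two things could make the algorithm fail or run slowly: the sets $J$ could grow, and the lists could be long. We exclude the first by an estimate that holds at all states simultaneously. For the second we use a volume argument, which accounts for the dependence of the visited states on the costs.

### 3.1 The response of a subtree

Fix one of the grids $\eta$. For a set $\mathcal S$ of policies on $\mathcal T_w$, let $\omega_{ui}(\mathcal S)$ be the difference between the largest and smallest values of coordinate $(u,i)$. Define

$$\operatorname{spr}\mathcal S=\sum_{u,i}p_{u|w}\,\omega_{ui}(\mathcal S),\qquad\operatorname{top}\mathcal S=\max_{u,i}p_{u|w}\,\omega_{ui}(\mathcal S).$$

Let $w$ be a non-root node, $z$ a grid state of $w^-$, and $r\ge\eta$. Let $\mathcal E_w(z,r)$ be the set of grid policies on $\mathcal T_w$ that are $r$-stable at some grid state within $\ell_\infty$-distance $r$ of $z$. The *response* of $w$ at $z$ is

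$$R_w(z)=\sup_{r\ge\eta}\ \frac{\operatorname{spr}\mathcal E_w(z,r)}{r}.$$

These objects depend only on the costs in $\mathcal T_w$, so they are independent across siblings. We use the following form of the Chernoff bound. If independent variables in $[0,1]$ have total mean at most $\bar m$, then their sum is at least $t$ with probability at most $(\mathrm e\bar m/t)^t$.

**Proposition 3** *With $\Theta=(\ln H)/\sigma$, we have $\mathbf E\,R_w(z)=O(\Theta^{3^\tau})$.*

*Proof* We prove two claims for non-root nodes $w$ of height at most $j$, by induction on $j$. They hold with numbers $K_j=O(\Theta^{(3^j-1)/2})$ and $K'_j=O(\Theta^{3^j})$, where $K_j\ge n\tau$.

(a) Outside an event of probability at most $|\mathcal T_w|H^{-3}$, we have $\operatorname{spr}\mathcal S\le K_j(r+\operatorname{top}\mathcal S)$ for all $r\ge\eta$ and all non-empty sets $\mathcal S$ of grid policies, each $r$-stable at some parent state.

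(b) $\mathbf E\operatorname{spr}\mathcal E_w(z,r)\le K'_jr$ for all $z$ and all $r\ge\eta$.

Claim (a) is immediate for leaves.

*From (a) to (b).* Put $r_1=(1+2\lambda)r$, and let $\mathcal S$ be the set of grid policies that are $r_1$-stable at $z$. Proposition 1(ii), with $r\le h<2r$, gives

$$\operatorname{spr}\mathcal E_w(z,r)\le\operatorname{spr}\mathcal S+4\lambda n\tau r.$$

Let $x^*\in\mathcal S$ minimize $F_w(\cdot;z)$ on the grid. Let $\bar d$ be the maximum of $p_{u|w}|x_{ui}-x^*_{ui}|$ over $x\in\mathcal S$ and all coordinates. Then $\operatorname{top}\mathcal S\le2\bar d$.

Let $\psi_{ui}(t)$ be the largest value of coordinate $(u,i)$ in a grid minimizer when $c_{ui}$ is replaced by $t$. This function is non-increasing, with values in $[0,U]$. Put $s=6K_jr_1$. We claim that, whenever the inequality in (a) holds,

$$\bar d\le r_1+2\sum_{u,i}p_{u|w}\big[\psi_{ui}(c_{ui}-s)-\psi_{ui}(c_{ui}+s)\big].\tag{11}$$

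Suppose that $\bar d>r_1$ is attained by $x$ at $(u,i)$. Then

$$F_w(x;z)-F_w(x^*;z)\le r_1\operatorname{spr}\mathcal S\le3K_jr_1\bar d=s\bar d/2.$$

If $x_{ui}>x^*_{ui}$, let $x'$ be a minimizer after $c_{ui}$ is lowered by $s$. Comparing $x'$ with $x$, and using $F_w(x';z)\ge F_w(x^*;z)$, we get $p_{u|w}(x'_{ui}-x^*_{ui})\ge\bar d/2$. Since $\psi_{ui}(c_{ui}+s)\le x^*_{ui}$, inequality (11) follows. The other sign is symmetric.

The integral of $\psi_{ui}(t-s)-\psi_{ui}(t+s)$ over $t$ is at most $2sU$. Conditioning on the other costs, each bracket in (11) therefore has mean at most $2sU/\sigma$. The exceptional event in (a) contributes at most $n\tau U\cdot NH^{-3}\le n\tau Ur$ to the mean of $\operatorname{spr}\mathcal S$. This proves (b) with $K'_j=O(K_j^2/\sigma)$.

*From height $j$ to (a) at height $j+1$.* Fix a grid state $z$ of $w$ and a power of two $r'\in[\eta,2U]$. For each child $w'$ of $w$, let

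$$Z_{w'}=p_{w'|w}\operatorname{spr}\mathcal E_{w'}(z,r')/r'.$$

These variables are independent, with total mean at most $K'_j$. For $t=\mathrm e^2K'_j+(3n+4)\ln H$, we have $\sum_{w'}\min\{Z_{w'},1\}\le t$ except with probability $H^{-3n-4}$. There are at most $H^{3n}$ choices of $z$ and $O(\ln H)$ choices of $r'$. Hence the bound holds for all of them except with probability $H^{-3}$. Assume this, and assume the inequality in (a) for all children.

Let $\mathcal S$ be as in (a), and put $\bar r=r+\operatorname{top}\mathcal S$. If $\bar r>U$, then $\operatorname{spr}\mathcal S\le n\tau\bar r$. Otherwise choose $r'\in[\bar r,2\bar r)$, and let $z$ be the state at $w$ of a member of $\mathcal S$. The restrictions of $\mathcal S$ to $\mathcal T_{w'}$ lie in $\mathcal E_{w'}(z,r')$.

Node $w$ contributes at most $n\bar r$ to $\operatorname{spr}\mathcal S$. The children with $Z_{w'}<1$ contribute at most $tr'$ together. There are at most $t$ other children, and each contributes at most $K_j\bar r$ by (a). So we may take $K_{j+1}=n\tau+2t+tK_j$, which has the stated order.

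Finally, $R_w(z)\le n\tau+2\sum_{r'}\operatorname{spr}\mathcal E_w(z,r')/r'$, where the sum is over powers of two in $[\eta,2U]$. Heights are less than $\tau$, so (b) gives the result. ∎

We call the costs *regular* if, for every grid used, every node $u$ and every grid state $z$ of $u$,

$$\sum_{w:\,w^-=u}\min\{p_{w|u}R_w(z),\,B\}\le kB.\tag{12}$$

A child $w$ is *sensitive at $z$* if $p_{w|u}R_w(z)\ge B$. For regular costs, at most $k$ children are sensitive at any given state.

**Proposition 4** *The costs are regular with probability at least $1-\delta/3$.*

*Proof* We have $\sigma^{-3^\tau}\le H^{\gamma/4}$. By Proposition 3, the terms of (12), divided by $B$, have total mean at most $H^{-\gamma/2}/\mathrm e$. Thus (12) fails with probability at most $H^{-\gamma k/2}\le H^{-3n-3}$. A union bound over grids, nodes and states gives $O(H^{-2}\ln H)$. This is at most $\delta/3$, because $\delta\ge1/H$. ∎

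### 3.2 The size of the disjunctions

**Proposition 5** *For regular costs, Step 2 of Algorithm 1 never reports failure.*

*Proof* Suppose that (8) fails at $a$. Let $w\notin J$ be a child of $u\in J\cap\mathcal T_a$. The restrictions of $\hat x$ and $x^a$ to $\mathcal T_w$ both lie in $\mathcal E_w(z_u,o_u+\nu_u^+)$. Hence the score of $w$ is at most $p_{w|u}R_w(z_u)$.

Assume that no score reaches $B$. By (12), the scores of the children of each $u$ then sum to at most $kB$. Using (5),

$$
\begin{aligned}
V_a(x^a-\hat x)&\le\sum_{u\in J\cap\mathcal T_a}p_u\big[\nu_uo_u+kB\,\nu_u^+(o_u+\nu_u^+)\big]\\
&\le\sum_{u\in J\cap\mathcal T_a}p_u\big[2\nu_uo_u+(k/B)\,\nu_u\ell_u\big]\\
&\le2P_a(x^a)+2P_a(\hat x)+(kD/B)\,p_a\Psi.
\end{aligned}
$$

For $B\ge4kD$ this implies (8), a contradiction.

So Step 2 always finds a node $w$, and $w$ is sensitive at the pin of its parent. Pins do not change under further branching. Consequently each node has at most $k+1$ children in $J\cup\{w\}$, of which at most one lies on $\Pi$. This set therefore has at most $D$ nodes. ∎

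### 3.3 The length of the lists

The members of $\mathcal L(v,\eta)$ are $\nu$-stable by (7). By rule 3(b), they are pairwise more than $2$ apart in $\|\cdot\|_v$. Let $\operatorname{pack}(v,\eta)$ be the largest size of any set of grid policies with these two properties. We bound it by counting fixed points of a proximal map. The change of variables in the next proof is in the spirit of Minty [12].

**Proposition 6** *Fix a finite set $S\subset[0,U]^d$, a function $\Phi$ on $S$, weights $p_i>0$ and $\theta_i\ge0$, and a vector $\zeta\in\mathbb R^d$. Let $c_1,\dots,c_d$ be distributed as in A3. The expected number of $x\in S$ that minimize*

$$x'\mapsto\Phi(x')+\sum_ip_i\big[c_ix'_i+\tfrac12\theta_i(x_i'-x_i-\zeta_i)^2\big]$$

*over $S$ is at most $\prod_i(1+\theta_iU/\sigma)$.*

*Proof* Let $\mathcal C_x$ be the set of vectors $\bar c$ for which $x$ minimizes $\Phi(x')+\sum_ip_i[\bar c_ix'_i+\frac12\theta_i(x'_i)^2]$. These sets overlap only in null sets. The point $x$ is counted exactly when $(c_i-\theta_ix_i-\theta_i\zeta_i)_i\in\mathcal C_x$. If $f_i$ is the density of $c_i$, the expectation equals

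$$\sum_{x\in S}\int_{\mathcal C_x}\prod_if_i(\bar c_i+\theta_i\zeta_i+\theta_ix_i)\,d\bar c\ \le\ \prod_i\int_{\mathbb R}\ \sup_{0\le s\le\theta_iU}f_i(t+s)\,dt.$$

By unimodality, the $i$th factor is at most $1+\theta_iU/\sigma$. ∎

**Proposition 7** *For every target $v$ and every grid $\eta$ used, $\mathbf E[\operatorname{pack}(v,\eta)\,\mathbf 1_{\rm regular}]=O(M^{3n\tau^2})$.*

*Proof* Let $\mathbb B$ be the unit ball of $\|\cdot\|_v$ in $\mathbb R^{nN}$. Put $\beta=1/(18nD)$ and $\theta_u=\nu_u/(\beta\ell_u)$. Call $Z\in\mathbb R^{nN}$ a *good center* if some grid minimizer of

$$F(x')+\tfrac12\sum_up_u\theta_u\|x'_u-Z_u\|_2^2\tag{13}$$

lies in $Z+\mathbb B$. We first show that, for regular costs and any $\nu$-stable grid policy $x$, the good centers fill at least a fraction $\beta^{nD}/2$ of $x+\mathbb B$.

Let $J$ be the smallest set that contains $\Pi$ and, with each node $u$, the children that are sensitive at $x_u$. Then $|J|\le D$. Let $\chi$ be the Huber function, equal to $s^2/2$ for $|s|\le1$ and to $|s|-\frac12$ otherwise. Take any $Z$ with $\|Z_u-x_u\|_\infty\le\beta\ell_u$ for all $u\in J$, and define

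$$\phi_u(x'_u)=\frac{\nu_u\ell_u}{\beta}\sum_i\chi\Big(\frac{x'_{ui}-Z_{ui}}{\ell_u}\Big).$$

This function is $(\nu_u/\beta)$-Lipschitz. Let $\tilde x$ minimize $F+\sum_up_u\phi_u$ on the grid, and put $t_u=\|\tilde x_u-x_u\|_1/\ell_u$.

*Displacement on $J$.* Suppose that $\tilde x$ and $x$ agree at the parent of $a\in\Pi$. Stability of $x$ and optimality of $\tilde x$ on $\mathcal T_a$ give

$$\sum_{u\in\mathcal T_a}p_u\big[\phi_u(\tilde x_u)-\phi_u(x_u)-\nu_u\ell_ut_u\big]\le0.\tag{14}$$

Let $u\in J$. The bounds $\chi(s)\ge3\beta|s|-\frac92\beta^2$ and $\chi(s)\le s^2/2$ give

$$\phi_u(\tilde x_u)-\phi_u(x_u)\ge\nu_u\ell_u(3t_u-8n\beta).$$

For a child $w\notin J$ of $u$, both policies restrict to members of $\mathcal E_w(x_u,\,t_u\ell_u+\nu_u^+/\beta)$. By (12) and (5), the subtrees of all such children contribute to (14) at least

$$-p_u\,\frac{2\nu_u^+}{\beta}\,kB\Big(t_u\ell_u+\frac{\nu_u^+}{\beta}\Big)\ \ge\ -p_u\nu_u\ell_u(t_u+\beta),$$

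provided that $B\ge2k/\beta^3$. With (4), inequality (14) therefore implies

$$\sum_{u\in J\cap\mathcal T_a}p_{a(u)}(t_u-9n\beta)\le0.$$

So $t_u\le9nD\beta=\frac12$ for all $u\in J$ with $a(u)=a$. In particular $\tilde x_a=x_a$. Proceeding down $\Pi$ from the root, we obtain $t_u\le\frac12$ on all of $J$.

*Displacement outside $J$.* Each $u'\notin J$ lies in $\mathcal T_w$ for a unique child $w\notin J$ of a node $u\in J$. Define

$$\bar\omega_{u'i}=\omega_{u'i}\big(\mathcal E_w(x_u,(\ell_u+\nu_u^+)/\beta)\big).$$

These numbers do not depend on $Z$, and $|\tilde x_{u'i}-x_{u'i}|\le\bar\omega_{u'i}$. By (6) and (12),

$$\sum_{u'\notin J}\sum_i\frac{\bar\omega_{u'i}}{\ell_{u'}}\le D\,\frac{2kB}{\beta M}\le\frac12.$$

Consider the box centered at $x$ with half-widths $\beta\ell_u$ on $J$ and $\ell_{u'}-\bar\omega_{u'i}$ elsewhere. It lies in $x+\mathbb B$, and its volume is at least $\frac12\beta^{nD}\operatorname{vol}\mathbb B$. For every $Z$ in this box, we have shown that $\tilde x\in Z+\mathbb B$. The Huber penalty never exceeds the quadratic penalty in (13), and the two agree on $Z+\mathbb B$. Hence $\tilde x$ minimizes (13), and $Z$ is a good center.

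*Counting.* Policies more than $2$ apart have disjoint balls $x+\mathbb B$. For regular costs, the good centers therefore have volume at least $\frac12\beta^{nD}\operatorname{pack}(v,\eta)\operatorname{vol}\mathbb B$.

On the other hand, their volume is at most $\int_{\mathbb B}Q(\zeta)\,d\zeta$, where $Q(\zeta)$ counts the grid policies $\tilde x$ that minimize (13) for $Z=\tilde x+\zeta$. Proposition 6 gives

$$\mathbf E[\operatorname{pack}(v,\eta)\,\mathbf 1_{\rm regular}]\le2\beta^{-nD}\prod_u(1+\theta_uU/\sigma)^n.$$

On $\Pi$ we have $\theta_u=64\lambda^2M^{2\tau}/\beta$. Since $1/\sigma\le M$, these nodes contribute a factor $O(M^{3n\tau^2})$. Off $\Pi$ we have $\theta_u\le\pi_u/(\beta M^2)$ and $\sum_u\pi_u\le\tau^2$. All remaining nodes together therefore contribute a factor $O(1)$. ∎

### 3.4 Running time

*Proof of Theorem 1(ii)* We first treat the final test, by an isolation argument of the kind used in [3]. Condition on the costs of the continuous variables. Let $\Gamma(y)$ be the minimum of $F$ over policies on grid $\eta_*$ with integer part $y$. The integer parts $y$ of both $x^\circ$ and $x^\dagger$ satisfy

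$$\Gamma(y)\le\Gamma(y')+\lambda\eta_*\rho(y-y')\le\Gamma(y')+\lambda\eta_*\sum_up_u\|y_u-y'_u\|_2^2\qquad\text{for all }y'.$$

Both are thus counted in Proposition 6, with $\zeta=0$ and $\theta_i=2\lambda\eta_*$. That count is always at least one. So the two integer parts differ with probability at most

$$(1+2\lambda\eta_*U/\sigma)^{nN}-1=O\big(N/(\sigma H^2)\big)\le\delta/3.$$

Next let $\Sigma=\sum_{v,\eta}\operatorname{pack}(v,\eta)$, which is at least $N$. By Propositions 4 and 7 and Markov's inequality, with probability at least $1-2\delta/3$ the costs are regular and

$$\Sigma=O\big(H\ln H\cdot M^{3n\tau^2}\big).$$

Together with Proposition 5, this shows that with probability at least $1-\delta$ no failure is reported and this bound holds.

Each inherited box generates $O(1)$ subproblems, since $|J|\le D$ and every disjunction has a constant number of terms. There are therefore $O(\Sigma)$ subproblems in total. Each grid has $O(\Lambda^{2n}\Sigma)$ allowed pairs. After these are sorted once per grid, a backward recursion takes time linear in their number. The tests and scores cost $O(N)$ per subproblem, and rule 3(b) costs $O(1)$ per stored policy. The total number of operations is thus

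$$O(\Lambda^{2n}\Sigma^2)=O\big(H^2\ln^2H\cdot M^{10n\tau^2}\big)=O(H^{2+\varepsilon}),$$

because $M\le4H^{2\gamma}$ and $20n\tau^2\gamma<\varepsilon$. ∎

## 4 An illustrative example

The following two-stage instance shows the roles of **A2** and **A3**. It is a penalized counterpart of the hardness result in [4].

Take a graph on the vertices $1,\dots,g$, and ask whether it has a clique of size $n\ge4$. Represent vertex $a$ by the point $\xi_a=(a-\frac12)/g$. The first-stage decision is $x\in[0,1]^n$. Create one scenario for each $i<j$ and each ordered pair $(a,a')$ of equal or non-adjacent vertices, with all scenarios equally likely. The decision $y$ in such a scenario is one of the first four unit vectors, and its rows are

$$
\begin{aligned}
\xi_a-x_i+2(1-y_1)+s_1&\ge1/g,&\qquad x_i-\xi_a+2(1-y_2)+s_2&\ge1/g,\\
\xi_{a'}-x_j+2(1-y_3)+s_3&\ge1/g,&\qquad x_j-\xi_{a'}+2(1-y_4)+s_4&\ge1/g.
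\end{aligned}
$$

With unit penalties, we have $\tau=\Delta=2$, $m=4$, $U=L=1$ and $N\le n^2g^2$.

If a clique exists, placing the $x_i$ at its vertices gives zero penalty. Otherwise, for any $x$, round each $x_i$ to a nearest point $\xi_a$. Some pair of the resulting vertices is equal or non-adjacent, and its scenario pays at least $1/(2g)$. The expected penalty is then at least $1/(2gN)$. Three conclusions follow.

- **Without noise.** For $c=0$, the optimal value decides the clique problem. An exponent independent of $n$ is then impossible unless FPT = W[1].
- **With hard constraints.** If $s=0$ is imposed, feasibility alone decides the clique problem. No perturbation of the costs can help.
- **With very small noise.** Let the costs be uniform on $[0,\sigma]$, with $\sigma=1/(4(n+1)gN)$. They add at most $1/(4gN)$ to the objective, so the two cases remain distinguishable. A Turing machine running in time $f(n)(N/\sigma)^{o(n)}$ with bounded error would decide the clique problem in time $f'(n)g^{o(n)}$. By the reduction in [7], this contradicts the randomized exponential time hypothesis. This explains why $C'$ grows with $n$.

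## 5 Conclusion

Qi and Sen sought exact time-staged decomposition that scales with the number of scenarios, and pointed to multistage models as the next step. We have proved such a guarantee for a fixed number of stages, under bounded integer matrices, bounded variables, penalized constraints and perturbed costs. The algorithm keeps two features of their method, inheritance and multi-term disjunctions. It replaces Benders' cuts by dynamic programming, so our bounds do not apply to the ABC algorithm itself.

The result is theoretical. Its constants, which include the proximity bound of [8], are very large, and the running time is bounded with high probability rather than in expectation. Two questions remain. The first is whether the $O((N/\delta+\sigma^{-C'})^{1+\varepsilon})$ subproblems can share their recursions, which would give nearly linear time. The second is whether the dependence on the number of stages can be made polynomial for structured dynamics, such as inventory balance equations.

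## References

1. Ahmed, S., Cabral, F.G., Freitas Paulo da Costa, B.: Stochastic Lipschitz dynamic programming. *Math. Program.* **191**, 755–793 (2022)
2. Bansal, A., Küçükyavuz, S.: Normalization of ReLU dual for cut generation in stochastic mixed-integer programs. arXiv:2602.05974 (2026)
3. Beier, R., Vöcking, B.: Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* **35**(4), 855–881 (2006)
4. Brand, C., Koutecký, M., Lassota, A., Ordyniak, S.: Sometimes, convex separable optimization is much harder than linear optimization, and other surprises. arXiv:2111.08048 (2021)
5. Brand, C., Koutecký, M., Ordyniak, S.: Parameterized algorithms for MILPs with small treedepth. In: *Proceedings of AAAI* (2021). arXiv:1912.03501
6. Carøe, C., Tind, J.: L-shaped decomposition of two-stage stochastic programs with integer recourse. *Math. Program.* **83**, 451–464 (1998)
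7. Chen, J., Huang, X., Kanj, I.A., Xia, G.: Strong computational lower bounds via parameterized complexity. *J. Comput. Syst. Sci.* **72**(8), 1346–1367 (2006)
8. Cslovjecsek, J., Eisenbrand, F., Pilipczuk, M., Venzin, M., Weismantel, R.: Efficient sequential and parallel algorithms for multistage stochastic integer programming using proximity. arXiv:2012.11742 (2020)
9. Dey, S.S., Molinaro, M., Xu, J.: Probabilistic analysis of dual decomposition on random two-stage stochastic binary packing programs. arXiv:2604.23383 (2026)
10. Ekeland, I.: On the variational principle. *J. Math. Anal. Appl.* **47**, 324–353 (1974)
11. Hochbaum, D.S., Shanthikumar, J.G.: Convex separable optimization is not much harder than linear optimization. *J. ACM* **37**(4), 843–862 (1990)
12. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* **29**, 341–346 (1962)
13. Qi, Y., Sen, S.: The Ancestral Benders' cutting plane algorithm with multi-term disjunctions for mixed-integer recourse decisions in stochastic programming. *Math. Program.* **161**, 193–235 (2017)
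14. Romeijnders, W., van der Laan, N.: Benders decomposition with scaled cuts for multistage stochastic mixed-integer programs. Preprint, Optimization Online (2024)
15. Spielman, D.A., Teng, S.-H.: Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM* **51**(3), 385–463 (2004)
16. Zhang, S., Sun, X.A.: Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization. *Math. Program.* **196**, 935–985 (2022)
17. Zou, J., Ahmed, S., Sun, X.A.: Stochastic dual dynamic integer programming. *Math. Program.* **175**, 461–502 (2019)
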